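# Bayesian Optimisation with an Unknown Length Scale: The Exact Price, and When the Logarithm Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Optimisation (BO) must usually be run without knowing the length scale $\theta$ of the objective. Ziomek, Adachi and Osborne start from a guess $\theta_0$ and balance candidates down to $\theta_0/g(T)$. Their regret bound exceeds that of an oracle by a factor of order $(\theta_0/\theta)^d\ln(\theta_0/\theta)+\ln g(T)$. We determine how much of this factor is necessary. On the cube, we find the whole Pareto frontier of worst-case regret over length scales and norms, up to constant factors, for the RBF kernel and every Matérn kernel. For RBF, an optimiser that is minimax optimal at $\theta_0$ must lose a factor of order $\big(\ln(1+\theta_0\sqrt{\ln T})/\ln(1+\theta\sqrt{\ln T})\big)^{d/2}$ at $\theta$. One algorithm attains this at all length scales simultaneously, so the number of candidates costs nothing. This conclusion depends on the domain. On the compact set $\{0,1,\frac12,\frac13,\dots\}$, for both kernels, each candidate served at its best rate adds a constant multiple of the oracle regret, and the factor $\ln g$ is necessary.

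## 1 Introduction

The length scale of a kernel tells an optimiser how narrow a peak it must look for. A long value risks missing the optimum, while a short one wastes queries. A-GP-UCB [1] shrinks an initial guess $\theta_0$ by a growing factor $g(t)$. Length scale Balancing (LB-GP-UCB) [17] keeps about $d\ln g(T)$ candidates and pays one oracle regret bound for each. Neither paper gives a lower bound.

This leaves two questions. What does it cost to guard against one shorter length scale? And do these costs add up when there are many? The second question concerns a logarithm, so answering it requires bounds that are tight up to constants. We find that the costs add up when different length scales reveal new hiding places in different parts of the domain. On the cube, all length scales compete for the same volume, and the cost is paid once. Our contributions are as follows.

- We show that the $\ln g$ factor is necessary on an explicit compact set, for optimisers that serve each candidate at its best rate.
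- We show that no such factor arises on the cube, where we determine the Pareto frontier up to constants.
- We obtain the exact price of an unknown RBF length scale. It falls from $(\theta_0/\theta)^{d/2}$ at short horizons to a constant at long ones.

## 2 Problem Statement and Preliminaries

Let $\mathcal X\subset[-1,1]^d$ be compact. An algorithm $\pi$ knows the horizon $T$, queries $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\epsilon_t$, with independent standard Gaussian noise. Write $f^\star=\max_{\mathcal X}f$ and $r(x)=f^\star-f(x)$. The regret is $R_T=\sum_{t\le T}r(x_t)$.

The kernel $k^\theta$ is the RBF kernel $\exp(-\|x-x'\|^2/\theta^2)$ or the $\nu$-Matérn kernel with $\nu>0$. Its RKHS norm on $\mathbb R^d$ is

$$\|f\|_{k^\theta}^2=\text{const}\cdot\theta^{-d}\int\frac{|\hat f(\omega)|^2}{S(\theta\omega)}\,d\omega,\qquad S(\omega)=e^{-\|\omega\|^2/4}\ \text{ or }\ (2\nu+\|\omega\|^2)^{-\nu-d/2}.\tag{1}$$

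Fix $\eta\in(0,1/2)$. Constants $c,C>0$ depend only on $d,\nu,\eta$, and $T$ is large in terms of these. In particular, constants do not depend on any length scale. Define

$$\mathcal F(\theta,B)=\{f:\|f\|_{k^\theta}\le B,\ \|f\|_\infty\le T^{\eta/2}\},\qquad R_\pi(\theta,B)=\sup_{f\in\mathcal F(\theta,B)}\mathbb E R_T .$$

The sup-norm condition is automatic if $B\le T^{\eta/2}$. The initial guess is $(\theta_0,1)$ with $\theta_0\le1$. A pair is *admissible* if $\theta\le\theta_0$ and $(\theta_0/\theta)^{d/2}\le B\le T$. This follows the parametrisation of [17], in which $B=(\theta_0/\theta)^{d/2}$ when only the length scale is unknown. By (1), $\|f\|_{k^\theta}\le(\theta_0/\theta)^{d/2}\|f\|_{k^{\theta_0}}$ [2, Lemma 4]. Every admissible class therefore contains $\mathcal F(\theta_0,1)$.

**Definition 2.1.** Let $n_\theta=\ln T/\ln(1+\theta\sqrt{\ln T})$. Define $M=M(\theta,B)$ and $\alpha$ by

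$$\text{RBF: } M=\sqrt{Tn_\theta^d},\ \ \alpha=1;\qquad \text{Matérn: } M=T^{\frac{\nu+d}{2\nu+d}}(B\theta^{-\nu})^{\frac d{2\nu+d}},\ \ \alpha=\frac{\nu}{\nu+d}.$$

The *frontier* with budget $U$ is $F_U(\theta,B)=U+M(M/U)^\alpha$.

Our algorithm replaces kernels by polynomials. A *model* $\mathcal V$ is given by a finite partition of $\mathcal X$ into pieces $Q$ with degrees $n_Q\ge1$. It is the space of functions that agree on each $Q$ with a polynomial of total degree at most $n_Q$. Its *size* and *error* are

$$K=\sum_Qn_Q^d,\qquad \mathcal E(f,\mathcal V)=\max_Q\ n_Q^{d/2}\min_{p\in\mathcal V}\sup_Q|f-p| .$$

The next lemma is proven in Appendix A.

**Lemma 2.2.** Let $\|f\|_{k^\theta}\le B$ and consider a cube of side $h$. For the Matérn kernel, some polynomial of degree $\lceil\nu\rceil$ approximates $f$ on it within $CB(h/\theta)^\nu$. For the RBF kernel, any degree $n\ge Cn_{\theta/h}$ gives error at most $BT^{-4}$.

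## 3 Threshold Climbing

The algorithm keeps a point $\hat x$ and a value $v$ that $f(\hat x)$ is believed to exceed. It repeatedly calls a subroutine that tries to raise $v$ by $\Delta$. Below, $C_0,C_1,C_2$ are large integer constants, chosen in this order.

The subroutine runs in phases $i$, with precisions $s_i=2^{-i}\Delta$, and builds lists of points $Z_i$. In phase $i$, a point of $Z_{i'}$ with $i'\le i$ has *weight* $4^{i'-i}s_{i'}^{-2}$. For $p\in\mathcal V$ put

$$\|p\|_i^2=\sum_{i'\le i}4^{i'-i}s_{i'}^{-2}\sum_{z\in Z_{i'}}p(z)^2,\qquad \sigma_i(x)=\sup\{p(x):p\in\mathcal V,\ \|p\|_i\le1\}.$$

**Algorithm 1: Search$(\mathcal V,\Delta,v)$**

Set $w=v+10\Delta$, $i_0=-\lceil\log_2T\rceil$, $\ell=\lceil\log_2(C_0U\Delta)\rceil$ and $A_{i_0}=\mathcal X$. Take $Z_{i_0}$ from Lemma B.1. For $i=i_0,\dots,\ell$:

1. Query each listed point afresh, as many times as its weight, rounded up. Fit $\hat f_i\in\mathcal V$ to the sample means by weighted least squares.
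2. Set $A_{i+1}=\{x\in A_i:\hat f_i(x)\ge w-\Delta-3(1+|i|)s_i\}$. Stop if this is empty.
3. Start $Z_{i+1}$ with any point of $A_{i+1}$. While some $x\in A_{i+1}$ has $\sigma_{i+1}(x)>s_{i+1}$, append it.
4. If $i\ge0$, draw $C_0\ell$ points independently and uniformly from $Z_{i+1}$. *Test* each with $\lceil C_0\ell/\Delta^2\rceil$ queries. If a sample mean is at least $w-8\Delta$, return that point.

*Caps.* Let $\bar K=K+\ell^6$ and $\zeta=UT^{-\eta/4}$. Abort once the call has made $N=C_1(\bar K/\Delta^2+\zeta)$ queries, or once its running sum of $v-y_t$ exceeds $\Gamma=C_1(\bar K/\Delta+\zeta)$.

**Algorithm 2: Threshold Climbing**

The input is a budget $U\in[\sqrt T,T]$ and models $\mathcal V_0,\dots,\mathcal V_J$. Here $\Delta_j=2^jU/T$, and $J$ is the least index with $\Delta_J\ge T$. The sizes of the models must satisfy

$$K_j\le CU\min\{\Delta_j,T^{-\eta}\}.\tag{2}$$

1. Set $v=-T$ and choose any $\hat x$.
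2. For each level $j=J,\dots,0$, perform $C_2$ *sweeps*. A sweep calls Search$(\mathcal V_j,\Delta_h,v)$ for $h=J,\dots,j$. Whenever a point is returned, it becomes $\hat x$ and $v$ increases by $\Delta_h$.
3. Query $\hat x$ in all remaining rounds.

The run is cut off at time $T$. On the cube we use the *standard models*. Let $m_j$ be the largest power of two with $m_j^d\le U\min\{\Delta_j,T^{-\eta}\}$. For RBF, $\mathcal V_j$ has one piece, of degree $m_j$. For Matérn, it has $m_j^d$ congruent cubes, each of degree $\lceil\nu\rceil$. No growth function is needed.

## 4 Regret Bounds and Proof Sketch

**Theorem 4.1 (the cube).** Let $\mathcal X=[-1,1]^d$.

(a) Every algorithm $\pi$, with $U=R_\pi(\theta_0,1)$, satisfies $R_\pi(\theta,B)\ge c\min\{F_U(\theta,B),T^{1-\eta}\}$ for all admissible pairs.

(b) Algorithm 2, with budget $U$ and the standard models, satisfies $R_\pi(\theta,B)\le CF_U(\theta,B)$ simultaneously for all admissible pairs with $F_U(\theta,B)\le cT^{1-\eta}$.

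In this range, every algorithm is therefore dominated, up to a constant, by Algorithm 2 with some budget.

For the second result, let $d=1$ and $\mathcal X=\{0\}\cup\{1/n:n\ge1\}$. Put

$$\text{Matérn: }\theta_0=1,\ K_0=T^{1/(1+4\nu)};\qquad\text{RBF: }\theta_0=T^{-1/4},\ K_0=T^{1/8}(\ln T)^{1/4}.$$

Let $U_0=\sqrt{TK_0}$. The $i$th candidate is $\theta_i=4^{-i}\theta_0$, and we abbreviate $R_\pi^{(i)}=R_\pi(\theta_i,2^i)$.

**Theorem 4.2 (a domain on which the costs add).** Let $\eta$ be a sufficiently small constant, and let $I$ be a nonempty set of integers in $[0,\eta\log_2T]$.

(a) Fix $\lambda>0$ and let $T$ be large in terms of $\lambda$. If $R^{(i)}_\pi\le\lambda2^iU_0$ for all $i\in I$, then $R^{(0)}_\pi\ge c_\lambda|I|U_0$. Here $c_\lambda>0$, and $c_\lambda=c/\lambda$ for $\lambda\le1$.

(b) Some algorithm has $R^{(i)}_\pi\le C(2^i+|I|)U_0$ for all $i\in I\cup\{0\}$.

Both upper bounds follow from one proposition, in which $c_0\le1$ is a small constant.

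**Proposition 4.3.** Suppose $\|f\|_\infty\le T^{\eta/2}$, $0\le j_*\le J$, and $\mathcal E(f,\mathcal V_j)\le c_0\Delta_j$ for all $j\ge j_*$. Then Algorithm 2 satisfies

$$\mathbb ER_T\le CT\Delta_{j_*}+C\sum_{j\ge j_*}K_j/\Delta_j .$$

On the cube with the standard models, the sum can be omitted.

*Proof (sketch).* Full proofs of all three results are in Appendices B to F.

The image of a polynomial map of degree $n$ has covering numbers $O(n^d\delta^{-2d})$ in the unit ball, whatever the ambient dimension. This controls the noise at adaptively chosen points without a union bound. Each level then costs $O(K_j/\Delta_j)=O(U)$.

Most of the cost of level $j$ comes from points whose gap is about $\Delta_j$. On the cube, we show that their share of the design is bounded by the volume they occupy, plus an error that is geometrically small in $j-j_*$. These volumes sum to a constant.

The lower bounds hide peaks in a slightly suboptimal region of a smooth function. On $\{1/n\}$, each length scale gets a region of its own, with its own gap, and all of these regions must be searched. ∎

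**Optimality.** Theorem 4.1 shows that, in its range, $M(\theta,B)$ is the minimax regret with known hyperparameters. Take $U=M(\theta_0,1)$, $\rho=\theta_0/\theta$ and $B=\rho^{d/2}$. Table 1 gives the resulting price.

| Algorithm | Factor lost at $\theta$ |
|---|---|
| A-GP-UCB [1] | $O(g(T)^d)$ |
| LB-GP-UCB [17] | $O(\rho^d\ln\rho+\ln g(T))$ |
| Best possible, Matérn | $\Theta\big(\rho^{d\nu/(2\nu+2d)}\big)$ |
| Best possible, RBF | $\Theta\big((n_\theta/n_{\theta_0})^{d/2}\big)$ |

*Table 1: The first two rows are relative to the GP-UCB bound and omit burn-in terms. The last two are relative to the minimax regret on the cube, among algorithms that are minimax optimal at $\theta_0$ up to a constant.*

The RBF price has order $\rho^{d/2}$ when $\ln T\le\theta_0^{-2}$. For fixed $\theta$ and $\theta_0$, we have $n_\theta/n_{\theta_0}\to1$ as $T\to\infty$.

**Necessity of the logarithm.** Apply Theorem 4.2 with $|I|=1$. It shows that $U_0$ is the minimax rate at $\theta_0$, and that $2^iU_0$ is the best rate at $\theta_i$ compatible with regret $O(U_0)$ at $\theta_0$. Now let $16\le g\le T^{2\eta}$, and require this rate, up to a large constant, at every candidate in $[\theta_0/g,\theta_0/\sqrt g]$. Then $|I|\asymp\ln g$, and $|I|\le C2^i$ for $i\in I$. The best possible regret at $\theta_0$ becomes $\Theta(U_0\ln g)$.

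## 5 Related Work

Our lower bounds use the change of measure of Lattimore [8] and of Locatelli and Carpentier [11]. Lattimore showed that, for finitely many unrelated arms, the costs of guarding against different arms add up to a harmonic sum. Theorem 4.2 realises that mechanism inside nested RKHS balls, where the function carrying the gaps must itself be smooth.

The shape of our trade-off is familiar. The Matérn exponent $\alpha$ appears for Hölder and Lipschitz classes in [5, 7, 11], and in the one-dimensional kernel lower bound of Liu and Singh [10]. Zhu and Nowak [16] treat the analogous problem for linear bandits. The upper bounds in these works lose logarithmic factors, for example $(\log U)^{3/2}$ in [5], so they cannot decide whether $\ln g$ is needed. None treats RBF length scales.

For known, fixed hyperparameters, lower bounds of order $M$ are due to Scarlett et al. [15] for Matérn. For RBF they are due to Iwazaki [6] on the sphere and to Ma and Scarlett [12] on the cube. The upper bounds in [12] are larger by $\sqrt{\ln T}$ for RBF and for $\nu\ge2$, a gap that our analysis also has to close.

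Moving from fine to coarse models is Hadiji's idea [5]. Algorithm 1 draws on batched elimination with variance-based designs [9], threshold search [14] and median elimination [4].

## 6 Conclusions

The power of $\theta_0/\theta$ in the bound of [17] can be at least halved, but not removed uniformly. Its logarithms can be removed on the cube, while on general compact sets the best rates for individual candidates cannot be combined without one.

Our bounds hold in expectation and assume a known horizon and noise level. The RBF case of Theorem 4.2 uses an initial length scale that shrinks with $T$. Algorithm 2 has large constants, and we make no claim about its practical performance.

## References

[1] F. Berkenkamp, A. Schoellig, A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 2019.

[2] A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

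[3] E. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[4] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[5] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

[6] S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

[7] A. Krishnamurthy, J. Langford, A. Slivkins, C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. *COLT*, 2019.

[8] T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

[9] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

[10] Y. Liu, A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. *AISTATS*, 2023.

[11] A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

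[12] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[13] J. Milnor. On the Betti numbers of real varieties. *Proc. AMS*, 1964.

[14] S. Salgia, S. Vakili, Q. Zhao. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. *NeurIPS*, 2021.

[15] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[16] Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

[17] J. Ziomek, M. Adachi, M. Osborne. Bayesian optimisation with unknown hyperparameters: regret bounds logarithmically closer to optimal. *NeurIPS*, 2024.

## A Proof of Lemma 2.2

Centre the cube at $0$. By (1), $f(x)=\int e^{\mathrm i\omega\cdot x/\theta}a(\omega)\,d\mathsf S(\omega)$, where $\mathsf S$ is the probability measure with density proportional to $S$ and $\|a\|_{L^2(\mathsf S)}\le B$. Discard the frequencies $\|\omega\|>L$, expand the remaining exponentials to degree $n$, and take real parts. By Cauchy–Schwarz, the error is at most

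$$B\,\mathsf S(\|\omega\|>L)^{1/2}+\frac{B}{(n+1)!}\Big(\int_{\|\omega\|\le L}(\sqrt d\,h\|\omega\|/\theta)^{2n+2}d\mathsf S\Big)^{1/2}.$$

For Matérn, take $L=\theta/h$ and $n=\lceil\nu\rceil$. Both terms are at most $CB(h/\theta)^\nu$.

For RBF, take $L=C\sqrt{\ln T}$, so that the first term is at most $BT^{-5}$. Put $u=\theta\sqrt{\ln T}/h$ and let $n\ge C'\ln T/\ln(1+u)$. The second term is at most $B\big(C\ln(1+u)/(C'u)\big)^{n+1}$. Since $\ln(1+u)\le u/\sqrt{1+u}$, for large $C'$ this is at most $B(1+u)^{-n/2}\le BT^{-5}$. ∎

## B Geometry of the Design

In Appendices B and C we fix one call, condition on $v$, and run steps 1 to 3 through all phases, ignoring tests and caps. If some $A_i$ is empty, so are $Z_i$ and all later sets and lists.

Let $\Phi_i(x)$ be the vector of values at $x$ of a $\|\cdot\|_i$-orthonormal basis of $\mathcal V$. Then $\sigma_i=\|\Phi_i\|$. By construction,

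$$\sigma_i\le s_i\text{ on }A_i,\qquad\sigma_{i+1}\le2\sigma_i\text{ on }\mathcal X.\tag{3}$$

**Lemma B.1.**

(a) There is a list $Z_{i_0}$ with at most $Cn_Q^d$ points in each piece and $\sigma_{i_0}\le s_{i_0}$.

(b) The vectors $\Phi_i(z)/s_i$, $z\in Z_{i+1}$, are $1/160$-separated. At most $Ck$ of them lie within $1/8$ of any subspace of dimension $k\ge1$. In particular, step 3 terminates and $|Z_{i+1}\cap Q|\le Cn_Q^d$.

*Proof.* (a) Work in one piece, with unit weights. Let $k\le2^dn_Q^d$ be the dimension of the model there. Choose $4k$ points, allowing repeats, whose Gram determinant is at least $2/3$ of the supremum. Adding a point $x$ multiplies the determinant by $1+\sigma(x)^2$. The leverages then sum to $k$, so some point can be removed at the cost of a factor no smaller than $3/4$. Hence $1+\sigma(x)^2\le2$. Rescaling the weights gives the claim.

(b) Put $u_z=4\Phi_i(z)/s_i$, so $\|u_z\|\le4$. Every point $z$ after the first satisfies

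$$u_z^\top\Big(I+\sum_{z'\text{ before }z}u_{z'}u_{z'}^\top\Big)^{-1}u_z>1,$$

and this remains true if terms are deleted from the sum. Keeping a single $z'$ gives $\|u_z-u_{z'}\|\ge1-\sqrt{16/17}>1/40$.

Suppose $n$ of these later $u_z$ lie within $1/2$ of a $k$-dimensional subspace. Summing over them, Fischer's determinant inequality gives

$$2^n\le\det\Big(I+\sum u_zu_z^\top\Big)\le(1+16n/k)^ke^{n/4}.$$

Thus $n\le Ck$. ∎

Call the search *well-specified* if $\mathcal E(f,\mathcal V)\le c_0\Delta$. Write $\hat f_i=\bar f_i+e_i$, where $\bar f_i$ is the fit to noiseless values. The fit decouples over pieces, and the total weight in $Q$ is at most $Cn_Q^d/s_i^2$. By (3), a well-specified call therefore has

$$|\bar f_i-f|\le C\mathcal E(f,\mathcal V)\le\Delta\quad\text{on }A_i.\tag{4}$$

This fixes $c_0$. Moreover $e_i=\langle\Phi_i,\xi\rangle$, where, given the earlier phases, $\xi$ is a centred Gaussian vector with covariance $\preceq I$.

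**Lemma B.2.** Let $\Phi:\mathbb R^d\to\mathbb R^L$ be a polynomial map of degree at most $n$, with $n\ge1$, and let $\delta\le1$. The part of its image in the unit ball is covered by $n^d(3/\delta)^{2d}$ balls of radius $\delta$.

*Proof.* The Zariski closure $V$ of $\Phi(\mathbb C^d)$ is irreducible of some dimension $k\le d$. By Bézout's theorem its degree is at most $n^k$. We use the classical theorem of Lelong and Stoll (see [3]): for every $p\in\mathbb C^L$ and $s>0$, the ratio

$$\mathrm{vol}_{2k}\big(V\cap\mathrm{Ball}(p,s)\big)\big/\big(\pi^ks^{2k}/k!\big)$$

is at most $\deg V$, and it is at least $1$ if $p\in V$.

Balls of radius $\delta/2$ around a maximal $\delta$-separated set are disjoint and lie in $\mathrm{Ball}(0,3/2)$. Comparing volumes bounds their number by $n^k(3/\delta)^{2k}$. ∎

**Lemma B.3.** Suppose a subset $Y$ of the unit ball is covered by $L\delta^{-2d}$ balls of radius $\delta$, for every $\delta\le1$. For $\xi$ as above and $q>2d$,

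$$\mathbb E\sup_Z\sum_{z\in Z}\big(1+|\langle z,\xi\rangle|^q\big)\le C_qL,$$

where $Z$ ranges over the $1/160$-separated subsets of $Y$.

*Proof.* Take nets $Y_k\subset Y$ of radius $2^{-k}/2000$ and size at most $CL2^{2dk}$. Give each $y\in Y_{k+1}$ a nearest parent $y'\in Y_k$. For $z\in Z$, take a nearest point in a very fine net, together with its ancestors. All of these lie within $1/1000$ of $z$, so distinct points of $Z$ have distinct ancestors. Thus $|Z|\le|Y_0|$, and passing to the limit in Minkowski's inequality gives

$$\Big(\sum_{Z}|\langle z,\xi\rangle|^q\Big)^{1/q}\le\Big(\sum_{Y_0}|\langle y,\xi\rangle|^q\Big)^{1/q}+\sum_{k\ge1}\Big(\sum_{Y_k}|\langle y-y',\xi\rangle|^q\Big)^{1/q}.$$

The right side does not depend on $Z$. Its $L^q$ norm is at most $C_qL^{1/q}\sum_k2^{k(2d/q-1)}$. ∎

Apply Lemma B.2 to each piece, and then Lemma B.3 to $Y=\Phi_i(A_i)/s_i$, conditionally on the earlier phases. For $q>2d$ this gives

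$$\mathbb E\sum_{z\in Z_{i+1}}\big(1+|e_i(z)/s_i|^q\big)\le C_qK.\tag{5}$$

## C Localisation on the Cube

We first record a standard counting argument.

**Lemma C.1.** Cut a cube into $m$ slabs of arbitrary widths along each axis. The zero set of a nonzero polynomial of degree at most $n$ meets at most $Cnm^{d-1}$ closed cells.

*Proof.* We may assume $n\le m$. Assign to each such cell a face of least dimension $k$ that meets the zero set. Each face is assigned at most $2^d$ times. For $k=0$ there are at most $n(m+1)^{d-1}$ such faces, by the Schwartz–Zippel lemma.

For $k\ge1$, the relative interior of the face contains a whole connected component of the zero set restricted to the face's affine span. There are at most $Cm^{d-k}$ spans. By Milnor's bound [13], each contains at most $n(2n-1)^{k-1}$ components. Summing over $k$ finishes the proof. ∎

Now take the standard models, in the setting of Proposition 4.3. Choose $p_*\in\mathcal V_{j_*}$ within $\Delta_{j_*}$ of $f$, and set

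$$\tilde r=f^\star-p_*+2\Delta_{j_*},\qquad\text{so that}\quad r+\Delta_{j_*}\le\tilde r\le r+3\Delta_{j_*}.$$

For $a\in2^{\mathbb Z}$, let $S_a=\{a\le\tilde r<2a\}$ and $\mu_a=\mu\{a/2\le\tilde r\le4a\}$. Here $\mu$ is the uniform distribution for Matérn and the product arcsine distribution for RBF. Note that

$$\sum_a\mu_a\le4.\tag{6}$$

**Lemma C.2.** Consider a call at a level $j\ge j_*$. Put $m=m_j$, $\kappa=m_{j_*}/m$, $D=1+|f^\star-v|/\Delta$ and $H=1+(a+D\Delta)/s_i$. For $q>2d$,

$$\mathbb E\sum_{z\in Z_{i+1}\cap S_a}\big(1+|e_i(z)/s_i|^q\big)\le C_qK\,b_a\,H^{2d},\qquad\text{where }b_a=\mu_a+\sqrt\kappa.\tag{7}$$

*Proof for Matérn.* A piece meeting $S_a$ either lies in $\{a/2\le\tilde r\le4a\}$ or meets one of the level sets $\tilde r=a/2$ and $\tilde r=4a$. Apply Lemma C.1 inside each piece of $\mathcal V_{j_*}$. It follows that at most $CK(\mu_a+\kappa)$ pieces meet $S_a$. Now repeat the proof of (5) with these pieces only. ∎

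*Proof for RBF.* Substitute $x=(\cos\varphi_1,\dots,\cos\varphi_d)$. Polynomials become trigonometric polynomials, and $\mu$ becomes the uniform distribution on the torus. Cut the torus into cubical *cells* $Q$ of side $\pi/m$. Let $Q^+$ be the concentric cube with three times the side, and let

$$\Omega_Q=\{\varphi+\mathrm i\tau:\varphi\in Q^+,\ \|\tau\|_\infty\le\pi/m\}.$$

Let $\Pi_\tau$ be the product Poisson integral with radii $e^{-|\tau_k|}$. Finally, put

$$W=\tilde r+10D\Delta+s_i,\qquad\chi=\max\{1,\ s_i\sigma_i/W^2\}.$$

The function $W$ is a deterministic polynomial of degree at most $m_{j_*}$, positive on the cube, and $W\ge w-f$.

**Step 1: $\mathbb E\chi(x)^p\le C_p$ for every $x$ and $p\ge1$.** Let $k\le i$ be the last index with $x\in A_k$. By (3), $\sigma_i(x)\le s_k^2/s_i$. So $\chi(x)>1$ forces $s_k>W(x)$, in which case $k<i$ and $\chi(x)\le4^{|k|}$. The point $x$ was then removed in phase $k$. By (4), this requires $e_k(x)<-2(1+|k|)s_k$. Hence

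$$\mathbb E\chi(x)^p\le1+\sum_k4^{p|k|}e^{-2(1+|k|)^2}.$$

**Step 2: a Lipschitz estimate.** Let $\Psi$ be a random vector of trigonometric polynomials of degree at most $m$, with $\|\Psi\|\le V\chi$ on the torus. Suppose $V>0$ is deterministic and the average of $(\Pi_\tau\ln V)_+$ over $\Omega_Q$ is at most $C$. We claim that $\Psi$ is $m\Xi_Q$-Lipschitz on $Q$, where $\Xi_Q\ge1$ and $\mathbb E\Xi_Q^d\le C$.

Multiply $\Psi$ by $\prod_ke^{\pm\mathrm im\varphi_k}$ to obtain a polynomial on the polydisc. Subharmonicity in each variable gives

$$\ln\|\Psi(\varphi+\mathrm i\tau)\|\le\Pi_\tau\ln V(\varphi)+\Pi_\tau\ln\chi(\varphi)+m\|\tau\|_1 .$$

The function $\ln_+\|\Psi\|$ is nonnegative and subharmonic on $\mathbb C^d$. Within distance $1/m$ of $Q$, it is therefore at most $C$ times its average over $\Omega_Q$. This is at most $C+C\int\ln\chi\,d\lambda_Q$ for a deterministic probability measure $\lambda_Q$. The claim follows from Cauchy's estimate, Jensen's inequality and Step 1.

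**Step 3: most cells are good.** We first show that

$$\|\Pi_\tau\ln W-\ln W\|_{L^1(\mu)}\le2m_{j_*}\|\tau\|_1.\tag{8}$$

In one variable, $\ln W$ is a constant plus at most $2m_{j_*}$ terms $\ln|1-ze^{\mathrm i\varphi}|$ with $|z|<1$. The operator $\Pi_\tau$ replaces $z$ by $sz$, where $s=e^{-|\tau|}$. For $|u|\le1$ we have $|1-su|^2\ge s|1-u|^2$. So each term changes by a function that has mean zero and is at least $-|\tau|/2$. Such a function has $L^1$ norm at most $|\tau|$. Telescoping over coordinates proves (8), because Poisson integrals contract $L^1$.

Call a cell meeting $S_a$ *good* if $a/2\le\tilde r\le4a$ on $Q^+$ and the average of $|\Pi_\tau\ln W-\ln W|$ over $\Omega_Q$ is at most $1$. Call the other cells meeting $S_a$ *bad*. There are at most $CK\mu_a$ good cells. By Lemma C.1, (8) and Markov's inequality, there are at most $CK\kappa$ bad cells. Both families are deterministic.

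**Step 4: good cells.** On $Q^+$ we have $W\le Cs_iH$. So Step 2 applies with $\Psi=\Phi_i/(s_iH^2)$ and $V=(W/(s_iH))^2$. Hence $\Phi_i(Q)/s_i$ is covered by $C(\Xi_QH^2/\delta)^d$ balls of radius $\delta$. Apply Lemma B.3, conditionally on the earlier phases, to the part of $A_i$ in good cells. These cells contribute at most $C_qK\mu_aH^{2d}$ to (7).

**Step 5: bad cells.** The products $W^2p$ with $\deg p\le m-2m_{j_*}$ form a subspace of $\mathcal V$, possibly zero, of codimension at most $CK\kappa$. In an orthonormal basis adapted to this subspace,

$$\Phi_i/s_i=\big((W/s_i)^2\Psi,\ \Psi'\big).$$

Here $\Psi'$ has at most $CK\kappa$ coordinates, and $\Psi$ is polynomial with $\|\Psi\|\le\chi$.

Step 2 applies to $\Psi$ on every cell, with $V=1$. Thus $\Psi(Q)$ has a net of radius $c/H^2$ and size at most $C(\Xi_QH^2)^d$. Take the span of these nets over all bad cells, together with the coordinates of $\Psi'$. Since $W\le Cs_iH$ on $S_a$, every $z\in S_a$ in a bad cell has $\Phi_i(z)/s_i$ within $1/8$ of this span.

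By Lemma B.1(b), the expected number of such points in $Z_{i+1}$ is at most $CK\kappa H^{2d}$. Cauchy–Schwarz and (5), with exponent $2q$, bound their contribution to (7) by $C_qK\sqrt\kappa H^d$. ∎

## D Proof of Proposition 4.3

On any domain and for any model, (5) shows that (7) holds with $\tilde r=r+\Delta$ and $b_a=1$. We treat this choice and that of Lemma C.2 together. In both cases $r\le\tilde r\le r+3\Delta$. Put

$$\beta(\Delta)=\sum_ab_a\min\{a/\Delta,\Delta/a\}^{1/2},\qquad P=4d+4 .$$

If $b_a=1$, then $\beta(\Delta)\le C$. Every call has $\ell=O(\ln T)$ and, by (2), $K\le C2^\ell/C_0$.

**Lemma D.1.** For a well-specified call run without caps, conditionally on $v$:

(a) the expected regret is at most $CD^P\big(K\beta(\Delta)+\ell^3\sqrt K\big)/\Delta+\zeta$;

(b) the expected number of queries is at most $C\bar K/\Delta^2+\zeta$;

(c) if $f^\star\ge w$, a point is returned with probability at least $0.9$.

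*Proof.* The initial list has weights at most $1$. Together with all rounding, it accounts for at most $CK\ln^2T$ queries. By (2) and $\|f\|_\infty\le T^{\eta/2}$, both their number and their regret are at most $\zeta$. Apart from these, step 1 queries a point of $Z_{i+1}$ at most $6/s_i^2$ times over all phases. By (4), such a point satisfies

$$f(z)\ge w-2\Delta-3(1+|i|)s_i-e_i(z).\tag{9}$$

**Phases $i<0$.** For $z\in Z_{i+1}\cap S_a$, (9) gives

$$1+a/s_i\le CD(1+|i|)\big(1+|e_i(z)|/s_i\big).$$

Also $H\le2D(1+a/s_i)$. Using (7) with $q=2d+2$,

$$\mathbb E\sum_{z\in Z_{i+1}}\frac{\tilde r(z)}{s_i^2}\le C\big(D(1+|i|)\big)^{P}\frac K{s_i}\sum_a\frac{b_a\,a/s_i}{(1+a/s_i)^2}\le C\big(D(1+|i|)\big)^P2^{-|i|/2}\,\frac{K\beta(\Delta)}\Delta .$$

This is summable over $i<0$. These lists use at most $CK/\Delta^2$ queries.

**Phases $i\ge0$.** Now (9) gives $f(z)\ge w-5\Delta-e_i(z)$, and so $\tilde r(z)\le D\Delta+e_i(z)$. Call $z\in Z_{i+1}$ *low* if $f(z)<w-6\Delta$. A low point has $e_i(z)>\Delta$. If it lies in $S_a$, then

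$$e_i(z)/s_i\ge2^i(1+a/\Delta)/(3D).$$

Also $H\le2^{i+1}D(1+a/\Delta)$. With $q=2d+3$, (7) and (5) give

$$\mathbb E\sum_{z\text{ low}}\frac{\tilde r(z)}{s_i^2}\le CD^{P-1}2^{-i}\frac{K\beta(\Delta)}\Delta,\qquad\mathbb E\,\#\{z\text{ low}\}\le CK8^{-i}.\tag{10}$$

The other points have $\tilde r\le D\Delta$. We distinguish two cases.

*Case 1: at least half of $Z_{i+1}$ has $f<w-7\Delta$.* Then $|Z_{i+1}|$ is at most twice the number of low points. If some point is not low, then $f^\star\ge w-6\Delta$, so each point of that half has $\tilde r\ge\Delta$. In either event, $\sum_{Z_{i+1}}\tilde r\le(1+D)\sum_{\text{low}}\tilde r$. So (10) gives summable bounds on both regret and queries.

*Case 2: otherwise.* Each test accepts with probability at least $1/4$. The call therefore continues with probability at most $(3/4)^{C_0\ell}\le8^{-\ell}$. Since $K4^i\le C8^\ell$, this list uses at most $C/\Delta^2$ further queries in expectation. Its points that are not low cost at most $CD/\Delta$.

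**Tests.** Each of the $\ell+1$ phases makes at most $C\ell^2/\Delta^2$ test queries beyond rounding. The tested points have gap at most $D\Delta+\max_{Z_{i+1}}|e_i|$. By (5), the expectation of this is at most $CD\sqrt K\Delta$. This completes (a) and (b).

**Success.** Suppose $f^\star\ge w$. By (4), a fixed maximiser is ever removed with probability at most $\sum_ie^{-9(1+|i|)^2/2}<0.02$. By (10), $Z_{\ell+1}$ contains a low point with probability at most $CK8^{-\ell}$. If neither happens, Case 2 holds in phase $\ell$. Taking $C_0$ large proves (c). ∎

We now analyse Algorithm 2 with all its calls run to the end, even past time $T$. The actual regret is at most the regret of all calls plus $T\,r(\hat x)$ for the final $\hat x$. Let $G=(f^\star-v)_+$, which never increases.

**The threshold rarely overshoots.** Let $X$ be the maximum, over all tests, of $(\bar\epsilon-\Delta)_+$, where $\bar\epsilon$ is the mean noise in the test. An accepted point has sample mean at least $v+2\Delta$. Hence $v\le f(\hat x)+X$ at all times.

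For one test, $\mathbb E(\bar\epsilon-\Delta)_+^P\le C\Delta^Pe^{-C_0\ell/2}$. At accuracy $\Delta_h$ there are at most $C(h+1)\ell^2$ tests, and $\ell\ge h$. Summing over $h$, with $C_0\ge4P$, gives $\mathbb EX^P\le C\Delta_0^P$.

**The threshold climbs.** Consider a well-specified call with $10\Delta\le G\le40\Delta$. By Lemma D.1 with $b_a=1$ and Markov's inequality, it makes $N$ queries or incurs regret above $\Gamma/2$ with probability at most $C/C_1$. We have $N\le\Gamma^2/C_1$. So by Kolmogorov's inequality, the first $N$ partial sums of the noise stay within $\Gamma/2$, except with probability $C/C_1$. Since $v-y_t\le r(x_t)-\epsilon_t$, for large $C_1$ the capped call returns a point with probability at least $1/2$.

Suppose a sweep at a level $j\ge j_*$ starts with $G\ge20\Delta_j$. As $G\le2\Delta_J$, the sweep contains a call with $20\Delta_h\le G<40\Delta_h$. Either $G$ has halved before that call, or the previous paragraph applies to it. So every sweep at this level satisfies

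$$\mathbb E[G_{\rm new}^P\mid\text{past}]\le\tfrac{79}{80}G^P+(20\Delta_j)^P.$$

Choose $C_2$ with $(79/80)^{C_2}\le2^{-P-1}$. By downward induction on $j$, we have $\mathbb EG^P\le C\Delta_j^P$ throughout each level $j\ge j_*$. Consequently $\mathbb ED^P\le C$ for every call at these levels. The final point has $\mathbb Er(\hat x)\le\mathbb E(G+X)\le C\Delta_{j_*}$.

**Lower-order terms.** There are $O(\ln^2T)$ calls, so the terms $\zeta$ sum to at most $CU$. At accuracy $\Delta_h$ there are $C_2(h+1)$ calls, and $1/\Delta_h\le CU2^{-\ell}$. Also $\ell$ increases by one with $h$. Hence the terms $(\ell^6+\ell^3\sqrt K)/\Delta$ sum to at most $CU$ as well.

**Levels $j<j_*$.** Before the last query of a call, $\sum(v-y_t)\le\Gamma$. By Doob's inequality, the conditional expected regret of the call is at most $NG+\Gamma+2\sqrt N+2T^{\eta/2}$. By (2), these levels have $\sum N\le CT$ and $\sum\Gamma\le CU(j_*+1)$. Their total expected regret is at most $CT\Delta_{j_*}$.

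**Levels $j\ge j_*$.** Lemma D.1 bounds their expected regret by

$$CU+C\sum_{j\ge j_*}\sum_{h\ge j}\frac{K_j\,\beta(\Delta_h)}{\Delta_h}.$$

With $b_a=1$, this proves the first claim.

On the cube take $b_a=\mu_a+\sqrt\kappa$. By (2), $\sum_{j\le h}K_j/\Delta_h\le CU$. Using (6), the terms $\mu_a$ contribute at most

$$CU\sum_a\mu_a\sum_h\min\{a/\Delta_h,\Delta_h/a\}^{1/2}\le CU.$$

Since $m_j^d\le U\Delta_j$, the terms $\sqrt\kappa$ contribute at most

$$C\sum_{j\ge j_*}\frac{m_j^{d-1/2}m_{j_*}^{1/2}}{\Delta_j}\le CU\sum_{j\ge j_*}2^{-(j-j_*)/(2d)}\le CU .$$

As $U\le T\Delta_{j_*}$, the second claim follows. ∎

## E Proof of Theorem 4.1

Let $\mathcal N(\Delta)=n_\theta^d$ for RBF and $\mathcal N(\Delta)=(B\theta^{-\nu}/\Delta)^{d/\nu}$ for Matérn. In both cases,

$$\mathcal N(\Delta)/\Delta=M\big(M/(T\Delta)\big)^{1/\alpha}.\tag{11}$$

**Part (b).** Put $\Delta=F_U/T$. By (11), $\mathcal N(\Delta)\le U\Delta$. Let $j_*$ be the least index with $\Delta_{j_*}\ge C'\Delta$, for a large constant $C'$. Then $\Delta_{j_*}\le2C'\Delta\le T^{-\eta}$. For $j\ge j_*$ we thus have $m_j^d\ge2^{-d}C'\mathcal N(\Delta)$. Lemma 2.2 gives $\mathcal E(f,\mathcal V_j)\le c_0\Delta_j$, where for RBF we use $B\le T$ and $m_j^d\le T$. Proposition 4.3 finishes the proof.

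**Part (a).** We use the following change of measure.

**Lemma E.1.** Let $f_0$ have gap function $r_0$, and let $\Delta\ge T^{-1/2}$. Suppose $\psi(z)\ge1$ and $r_0(z)\le\Delta$ at some $z\in\mathcal X$. If $\pi$ has expected regret at most $T\Delta/8$ on $f_0+2\Delta\psi$, then

$$\mathbb E_{f_0}\sum_t\psi(x_t)^2\ge\frac1{64\Delta^2}.$$

*Proof.* Let $\tau$ be the fraction of rounds with $\psi(x_t)>1/4$. Under $f_0+2\Delta\psi$, every other round costs at least $\Delta/2$, so $\mathbb E\tau\ge3/4$. If $\mathbb E_{f_0}\tau\ge1/4$, the expected sum is at least $T/64$. Otherwise the two laws have total variation distance at least $1/2$. Pinsker's inequality then bounds their divergence, which equals $2\Delta^2\,\mathbb E_{f_0}\sum_t\psi(x_t)^2$, below by $1/2$. ∎

Let $T^{-1/2}\le\Delta\le T^{-\eta}$ and $f_0=\Delta k^{\theta_0}(\cdot,0)$. Then $f_0\in\mathcal F(\theta_0,1)$, $\|f_0\|_{k^\theta}\le B/2$ and $r_0\le\Delta$. We construct at least $c\mathcal N(\Delta)$ functions $\psi$, each at least $1$ somewhere on the cube, such that

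$$f_0+2\Delta\psi\in\mathcal F(\theta,B),\qquad\Delta\sum_\psi\psi^2\le Cr_0\ \text{ on the cube}.\tag{12}$$

*Matérn.* By (1), a fixed Schwartz function $\psi$ satisfies

$$\|\psi(b\,\cdot)\|_{k^\theta}\le C(b\theta)^\nu\quad\text{if }b\theta\ge1.\tag{13}$$

Take a smooth bump of height $1$ and rescale it by $b=c\theta^{-1}(B/\Delta)^{1/\nu}$. Place order $b^d$ translates with disjoint supports in $[1/2,1]^d$. There $r_0\ge c\Delta$, so (12) holds.

*RBF.* Let $n=\lfloor c'n_\theta\rfloor$ for a small constant $c'$. Let $L_1,\dots,L_n$ be the Lagrange polynomials at the zeros $u_k$ of the Chebyshev polynomial $T_n$:

$$L_k=\frac1n\Big(1+2\sum_{l=1}^{n-1}T_l(u_k)T_l\Big).$$

Orthogonality gives $\sum_kL_k^2\le2$ on $[-1,1]$, and $L_k^2$ has arcsine average $1/n$.

Put $s=\theta\sqrt{\ln T}$. Let $b=\pi/2$ if $s\le1$, and $b=1/s$ otherwise. For each of the at least $n/4$ nodes with $u_k\ge1/2$, define

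$$\psi_k(x)=3\,\frac{\sin x}{x}\,u(x)L_k(u(x)),\qquad u(x)=\frac{\sin bx}{\sin b}.$$

The map $u$ sends $[-1,1]$ onto itself. So each $\psi_k$ is at least $1$ somewhere on this interval, and $\sum_k\psi_k^2\le Cx^2$ there. The frequencies of $\psi_k$ are at most $nb+1\le(Cc'\sqrt{\ln T}+1)/\theta$. It remains to bound the $L^2$ norm.

- If $s\le1$, averaging over the periods of $u$ gives $\|\psi_k\|_2^2\le C/n\le\theta$.
- If $s>1$, Chebyshev's growth inequality gives $|uL_k(u)|\le\sqrt2(2/\sin b)^n\le\sqrt2(1+s)^{2n}\le\sqrt2\,T^{2c'}$ on $\mathbb R$. Hence $\|\psi_k\|_2\le CT^{2c'}$, while $\theta^{-1}\le\sqrt{\ln T}$.

By (1), for small $c'$ all products $\psi=\prod_l\psi_{k_l}(x_l)$ satisfy $\|\psi\|_\infty\le\|\psi\|_{k^\theta}\le T^{\eta/2}$. Their squares sum to at most $Cx_1^2$ on the cube, where $r_0\ge\Delta x_1^2/2$. This proves (12).

*Conclusion.* Let $R=R_\pi(\theta,B)$. By nesting, $R\ge U$. We may assume $R\le T^{1-\eta}/8$. Take $\Delta=\max\{8R/T,T^{-1/2}\}$. Summing Lemma E.1 over $\psi$ and using (12) gives $U\ge c\mathcal N(\Delta)/\Delta$.

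The case $\Delta=T^{-1/2}$ would give $\sqrt T/8\ge c\mathcal N(\Delta)\sqrt T$, which fails for large $T$. So $\Delta=8R/T$, and (11) yields $R\ge cM(M/U)^\alpha$. ∎

## F Proof of Theorem 4.2

Put $\Delta_i=2^iU_0/T$ and $m_i=U_0\Delta_i=2^iK_0$. For Matérn, $\Delta_i=2^iK_0^{-2\nu}$ and $m_i^2\theta_i=K_0^2$. For RBF, $m_i^2\theta_i=\sqrt{\ln T}$. For small $\eta$, we have $\Delta_i\le T^{-\eta}$ on $I\cup\{0\}$.

**Part (b).** For $i\in I\cup\{0\}$, let $m=\lceil Cm_i\rceil$ and define a model $\mathcal W_i$ as follows. Each point $1/n$ with $n\le m$ is its own piece, of degree $1$.

- For Matérn, cut the rest of $\mathcal X$ using $m$ intervals of length $m^{-2}$, each of degree $\lceil\nu\rceil$.
- For RBF, keep the rest as one piece of degree $m$. Here $m\theta_i\sqrt{\ln T}\le1$, so $n_{m\theta_i}\le2\sqrt{\ln T}/(m\theta_i)\le2m_i$.

The model $\mathcal W_i$ has size at most $Cm_i$. By Lemma 2.2, its error on $\mathcal F(\theta_i,2^i)$ is at most $c_0\Delta_i$.

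Run Algorithm 2 with budget $U_0$. At level $j$ use $\mathcal W_i$, where $i$ is the largest element of $I\cup\{0\}$ not exceeding $j$. Then (2) holds, and the sum in Proposition 4.3 is at most $C|I|U_0$. The classes $\mathcal F(\theta_i,2^i)$ increase with $i$, so the proposition applies to the $i$th class with $j_*=i$. This gives (b).

**Part (a).** Fix a Schwartz function $\psi\ge0$ with frequencies in $[-1,1]$ and $\psi\ge1$ on $[-2,2]$. For RBF, (1) gives

$$\|\psi(b\,\cdot)\|_{k^\theta}\le C(b\theta)^{-1/2}e^{b^2\theta^2/8}.\tag{14}$$

Let $\gamma=1$ for RBF and $\gamma=c\min\{1,\lambda^{-1/(2\nu)}\}$ for Matérn. For $i\in I$, put $N_i=\gamma m_i$ and $\delta_i=8\lambda\Delta_i$. Define

$$f_0(x)=-c\sum_{i\in I}\delta_i\,\psi(N_ix),\qquad\psi_{i,n}(x)=\psi\big(N_i^2(x-1/n)\big)\quad\text{for integers }N_i\le n<2N_i.$$

*Norms.* For Matérn, (13) gives

$$\|f_0\|_{k^{\theta_0}}\le C_\lambda T^{\eta(1+\nu)}K_0^{-\nu},\qquad\|2\delta_i\psi_{i,n}\|_{k^{\theta_i}}\le C\lambda\gamma^{2\nu}2^i\le2^{i-1}.$$

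The first bound tends to zero when $\eta$ is small. For RBF with $\eta<1/8$, we have $N_i\theta_0\le1$ and $\delta_i\le T^{-1/4}$, so (14) shows that both norms tend to zero. In both cases the sup norms tend to zero too. Hence $f_0\in\mathcal F(\theta_0,1)$ and $f_0+2\delta_i\psi_{i,n}\in\mathcal F(\theta_i,2^i)$.

*Gaps.* Let $N_i\le n<2N_i$. Since $f_0\le0$ and $\psi$ decays rapidly,

$$r_0(1/n)\le-f_0(1/n)\le c\,\delta_i\sum_{i'}2^{i'-i}\psi(2^{i'-i}N_i/n)\le\delta_i$$

for small $c$. Also $\delta_i\ge T^{-1/2}$. So Lemma E.1 applies to each $\psi_{i,n}$, with $\Delta=\delta_i$.

*Summation.* The centres in group $i$ are $1/(4N_i^2)$-separated, so $\sum_n\psi_{i,n}^2\le C$ everywhere. Each $N_i$ is at least a fixed positive power of $T$. Rapid decay therefore gives $\sum_n\psi_{i,n}(x)^2\le T^{-2}$ for $x\ge2/N_i$, and also $f_0(1)\ge-1/T$. For $0\le x\le2/N_i$ we have $\psi(N_ix)\ge1$. Thus, on $\mathcal X$,

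$$\sum_{i\in I}\delta_i\sum_n\psi_{i,n}^2\le C(-f_0+1/T)\le C(r_0+2/T).$$

Sum this over the $T$ queries and take expectations under $f_0$. Lemma E.1 gives

$$R_\pi^{(0)}+2\ \ge\ c\sum_{i\in I}\frac{N_i}{\delta_i}\ =\ \frac{c\gamma}{8\lambda}\,|I|\,U_0 ,$$

which proves (a) for large $T$. ∎
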